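\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsfonts}

\begin{document}
\begin{frontmatter}

\title{A short convergence proof for\\ event-triggered parameter estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of M\'endez-Castillo et al.\ (2026) on global exponential stability of an event-triggered gradient estimator with a bounded, persistently exciting regressor. We multiply the estimation error by a scalar exponential and expand it in its Peano--Baker series. Each term is bounded by the matching term of the exponential series, and excitation improves the bound on the linear term by a fixed amount. The triangle inequality then gives a contraction, with no Lyapunov function or observability argument. The proof covers every positive gain and all thresholds whose sum is below $m/T$, where $m$ is the excitation level over windows of length $T$. This range contains the original one, and the constant $m/T$ cannot be increased in general.
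\end{abstract}

\end{frontmatter}

\section{Introduction}

In sensor fusion, a central node estimates a parameter vector from the data of several sensors, none of which need be informative enough alone. \citet{MC2026} proposed a gradient estimator for this task in which a sensor transmits only when the Gram matrix of its regressor has moved by a prescribed threshold. Their main theorem gives global exponential stability when the aggregate regressor is bounded and persistently exciting (PE), events do not accumulate, and the thresholds obey a gain-dependent bound. In this article, we give a simpler proof of that theorem.

The original proof, the only one we know of, treats triggering as a disturbance. It adapts the time-varying Lyapunov function of \citet{RM2021}, bounds it on both sides, estimates its derivative with a tuned Young inequality, and absorbs the disturbance in the remaining margin.

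Another route starts from the standard observation that PE survives small perturbations, and then invokes the classical convergence theorem for gradient estimators \citep{SM1976,Anderson1977,SB1989,Brockett2000}. However, that theorem contains the difficulty. Its usual proofs compute the energy dissipated over a window, and must then pass from excitation of fixed vectors to excitation along the moving error trajectory. This is done through the invariance of uniform complete observability under output injection \citep{Anderson1977}, or by freezing the error, estimating its drift, and applying the Cauchy--Schwarz inequality \citep{NA1989}. Both arguments are presented by \citet{Jenkins2018}.

In contrast, our argument needs neither the energy balance nor this passage, because PE is applied to a matrix that does not involve the trajectory. Its tools are old. The Peano--Baker series is reviewed by \citet{BS2011}. Shifting the system matrix by a multiple of the identity before expanding is the uniformization method for Markov chains \citep{Jensen1953}. The same device gives entrywise bounds for cooperative systems, as in \citet[Appendix~A]{Sontag2026}. Isolating the first-order term is familiar from averaging theory, where the gain must be small \citep{Anderson1986}. Our observation is that, for symmetric positive semidefinite matrices, the shift makes the first-order term sufficient at every gain. We are not aware of an earlier use of this observation for PE systems.

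The contributions of this work are the following.
\begin{itemize}
\item We prove the theorem of \citet{MC2026} from one elementary contraction lemma, which is proved in full.
\item Under the same assumptions on the regressor, the proof gives a weaker threshold condition that does not involve the gain. An example shows that its constant cannot be increased in general.
\item The decay rate from the short proof is poor at high gain. We improve it in a separate proposition, which the theorem does not use.
\end{itemize}

\section{Problem Statement}

Sensor $i\in\{1,\dots,N\}$ observes
$$
\mathbf{y}_i(t)=\mathbf{C}_i(t)\bm{\theta},\qquad t\ge0,
$$
where $\bm{\theta}\in\mathbb{R}^n$ is unknown and the regressor $\mathbf{C}_i(t)\in\mathbb{R}^{p_i\times n}$ is piecewise continuous. At instants $0=\tau_0^i<\tau_1^i<\cdots$, it sends $\mathbf{C}_i$ and $\mathbf{y}_i$ to a fusion node, which holds the values
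$$
\tilde{\mathbf{C}}_i(t)=\mathbf{C}_i(\tau_k^i),\quad
\tilde{\mathbf{y}}_i(t)=\mathbf{y}_i(\tau_k^i),\quad
t\in[\tau_k^i,\tau_{k+1}^i).
$$
Stacking the blocks of all sensors vertically gives $\mathbf{C}$, $\tilde{\mathbf{C}}$ and $\tilde{\mathbf{y}}$. From the held data, the node computes an estimate $\hat{\bm{\theta}}$ with error $\tilde{\bm{\theta}}=\hat{\bm{\theta}}-\bm{\theta}$.

The aim is to prove global exponential stability, that is, to find $K,\lambda>0$ such that every solution satisfies
$$
\|\tilde{\bm{\theta}}(t)\|\le Ke^{-\lambda(t-t_0)}\|\tilde{\bm{\theta}}(t_0)\|,
\qquad t\ge t_0\ge0 .
$$
We use the Euclidean norm and its induced matrix norm. In particular, $\bm{0}\preceq\mathbf{S}\preceq c\mathbf{I}_n$ implies $\|\mathbf{S}\|\le c$ for symmetric $\mathbf{S}$.

\section{Main results}

Given a gain $\gamma>0$ and thresholds $\overline{\Delta}_i\ge0$, the scheme of \citet{MC2026} is
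\begin{subequations}\label{eq:scheme}
\begin{align}
\tau_{k+1}^i&=\inf\big\{t\ge\tau_k^i:
\|\mathbf{M}_i(t)-\mathbf{M}_i(\tau_k^i)\|\ge\overline{\Delta}_i\big\},
\label{eq:trigger}\\
\dot{\hat{\bm{\theta}}}(t)&=-\gamma\,\tilde{\mathbf{C}}(t)^\top
\big(\tilde{\mathbf{C}}(t)\hat{\bm{\theta}}(t)-\tilde{\mathbf{y}}(t)\big),
\label{eq:estimator}
\end{align}
\end{subequations}
where $\mathbf{M}_i=\mathbf{C}_i^\top\mathbf{C}_i$ and $\inf\emptyset=\infty$. The original prints a supremum in \eqref{eq:trigger}, but its analysis uses the first crossing time, as we do. A zero threshold is understood as continuous transmission.

As in the original, Zeno behavior is excluded: a sensor with a positive threshold has finitely many events in each bounded interval. This holds under the bounds $\|\mathbf{C}_i\|\le b_i$ and $\|\dot{\mathbf{C}}_i\|\le c_i$ assumed there. Indeed, $\mathbf{M}_i$ is then $2b_ic_i$-Lipschitz, so events are at least $\overline{\Delta}_i/(2b_ic_i)$ apart. We make no other use of these bounds.

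\begin{assum}\label{as:pe}
For some $m,b,T>0$ and all $t\ge0$,
$$
\int_t^{t+T}\mathbf{C}(s)^\top\mathbf{C}(s)\,\mathrm{d}s\succeq m\mathbf{I}_n,
\qquad \|\mathbf{C}(t)\|\le b .
$$
\end{assum}

The last assertion of the next result is the main theorem of \citet{MC2026}.

\begin{thm}\label{th:main}
Suppose that Assumption~\ref{as:pe} holds, that there is no Zeno behavior, and that
\begin{equation}\label{eq:design}
\gamma>0,\qquad \delta:=\sum_{i=1}^N\overline{\Delta}_i<\frac{m}{T}.
\end{equation}
Put
$$
\ell=b^2+\delta,\qquad \mu=m-\delta T,\qquad
\eta=\gamma\mu e^{-\gamma\ell T}>0 .
$$
Then every solution of \eqref{eq:scheme} satisfies, for $t\ge t_0\ge0$,
\begin{equation}\label{eq:ges}
\|\tilde{\bm{\theta}}(t)\|\le
e^{\eta}e^{-\eta(t-t_0)/T}\|\tilde{\bm{\theta}}(t_0)\|,
\end{equation}
so $\tilde{\bm{\theta}}=\bm{0}$ is globally exponentially stable. In particular, this conclusion holds when \eqref{eq:design} is replaced by
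\begin{equation}\label{eq:original}
\gamma>0,\qquad \overline{\Delta}_i\le\frac{m}{4\gamma k_2N}\quad\text{for all } i,
\end{equation}
where
$$
k_2=\frac{1}{2\gamma}\Big(\frac{2\beta^2}{m}+T\Big)+\frac{T^2b^2}{2},
\qquad \beta=\frac{\gamma T^2b^3}{2}.
$$
\end{thm}

Equality in \eqref{eq:original} is covered, although the decay rate obtained in the original proof vanishes there.

\section{Convergence analysis}

The proof of Theorem~\ref{th:main} uses a single lemma.

\begin{lem}\label{lem:contraction}
Let $\gamma>0$ and $h,\ell,\mu\ge0$. Let $\mathbf{A}(t)$ be symmetric and piecewise continuous on $[t_0,t_0+h]$, with
$$
\bm{0}\preceq\mathbf{A}(t)\preceq\ell\mathbf{I}_n,\qquad
\int_{t_0}^{t_0+h}\mathbf{A}(s)\,\mathrm{d}s\succeq\mu\mathbf{I}_n .
$$
Then every solution of $\dot{\mathbf{x}}=-\gamma\mathbf{A}(t)\mathbf{x}$ satisfies
$$
\|\mathbf{x}(t_0+h)\|\le\big(1-\gamma\mu e^{-\gamma\ell h}\big)\|\mathbf{x}(t_0)\| .
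$$
\end{lem}

\begin{pf}
Take $t_0=0$. The function $\mathbf{z}(t)=e^{\gamma\ell t}\mathbf{x}(t)$ solves $\dot{\mathbf{z}}=\mathbf{B}\mathbf{z}$, where $\mathbf{B}=\gamma(\ell\mathbf{I}_n-\mathbf{A})$ satisfies $\bm{0}\preceq\mathbf{B}\preceq\gamma\ell\mathbf{I}_n$. Iterating $\mathbf{z}(t)=\mathbf{z}(0)+\int_0^t\mathbf{B}\mathbf{z}\,\mathrm{d}s$ gives the Peano--Baker series $\mathbf{z}(h)=\sum_{k\ge0}\mathbf{J}_k\mathbf{x}(0)$, with $\mathbf{J}_0=\mathbf{I}_n$ and
$$
\mathbf{J}_k=\int_{0\le s_1\le\dots\le s_k\le h}
\mathbf{B}(s_k)\cdots\mathbf{B}(s_1)\,\mathrm{d}s_1\cdots\mathrm{d}s_k .
$$
The domain has volume $h^k/k!$, so
$$
\|\mathbf{J}_k\|\le(\gamma\ell h)^k/k!.
$$
(The same bound, times $\max_{[0,h]}\|\mathbf{z}\|$, shows that the remainder of the iteration tends to zero.) For $k=1$, this bound improves by $\gamma\mu$, because
$$
\bm{0}\preceq\mathbf{J}_1
=\gamma\ell h\mathbf{I}_n-\gamma\int_0^h\mathbf{A}\,\mathrm{d}s
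\preceq(\gamma\ell h-\gamma\mu)\mathbf{I}_n .
$$
Summing over $k$ yields $\|\mathbf{z}(h)\|\le(e^{\gamma\ell h}-\gamma\mu)\|\mathbf{x}(0)\|$. Now divide by $e^{\gamma\ell h}$. \qed
\end{pf}

\subsection{Proof of Theorem~\ref{th:main}}

Put $\mathbf{A}=\tilde{\mathbf{C}}^\top\tilde{\mathbf{C}}$. Since $\tilde{\mathbf{y}}=\tilde{\mathbf{C}}\bm{\theta}$, equation \eqref{eq:estimator} reads $\dot{\tilde{\bm{\theta}}}=-\gamma\mathbf{A}\tilde{\bm{\theta}}$. By \eqref{eq:trigger}, at all times,
$$
\|\mathbf{A}-\mathbf{C}^\top\mathbf{C}\|
\le\sum_{i=1}^N\|\tilde{\mathbf{C}}_i^\top\tilde{\mathbf{C}}_i-\mathbf{C}_i^\top\mathbf{C}_i\|
\le\delta .
$$
Hence Assumption~\ref{as:pe} gives, for all $t\ge0$,
\begin{equation}\label{eq:held}
\bm{0}\preceq\mathbf{A}(t)\preceq\ell\mathbf{I}_n,\qquad
\int_t^{t+T}\mathbf{A}(s)\,\mathrm{d}s\succeq\mu\mathbf{I}_n .
\end{equation}
By Lemma~\ref{lem:contraction}, each window of length $T$ multiplies $\|\tilde{\bm{\theta}}\|$ by at most $1-\eta\le e^{-\eta}$. By the same lemma with $0$ in place of $\mu$, the norm never increases. The interval $[t_0,t]$ contains at least $(t-t_0)/T-1$ consecutive windows, which proves \eqref{eq:ges}.

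Finally, $k_2>T/(2\gamma)$, so \eqref{eq:original} implies $\delta<m/(2T)$ and hence \eqref{eq:design}. \qed

\subsection{Sharpness and rate of convergence}

The proof of the theorem is complete. The two results below concern only its constants. The first shows that $m/T$ in \eqref{eq:design} cannot be replaced by a larger number.

\begin{prop}\label{prop:sharp}
Let $m,b,T>0$ and the thresholds satisfy $b^2>m/T$ and $\delta>m/T$. Then there are smooth periodic regressors satisfying Assumption~\ref{as:pe} for which $\tilde{\bm{\theta}}$ is constant, whatever the gain and the initial error.
\end{prop}

\begin{pf}
Since $m<T\min\{\delta,b^2\}$, there is a smooth $T$-periodic function $\phi$ with $\phi(0)=0$, $\phi^2<\min\{\delta,b^2\}$ and $\int_0^T\phi^2\,\mathrm{d}s=m$. Set $\mathbf{C}_i=(\overline{\Delta}_i/\delta)^{1/2}\phi\,\mathbf{I}_n$. Then $\mathbf{C}^\top\mathbf{C}=\phi^2\mathbf{I}_n$, so Assumption~\ref{as:pe} holds. A sensor with zero threshold has zero regressor. Every other sensor sends zero at $t=0$ and never reaches its threshold. Thus $\tilde{\mathbf{C}}\equiv\bm{0}$. \qed
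\end{pf}

The constant $\eta$ decreases exponentially for large $\gamma$, whereas the classical rate estimates decrease like $1/\gamma$; see \citet{CMP2020}. That order can be recovered by applying Lemma~\ref{lem:contraction} at a smaller gain. We use Harnack's inequality: a nonnegative harmonic function $f$ on the unit disc satisfies $f(w)\ge\frac{1-|w|}{1+|w|}f(0)$.

\begin{prop}\label{prop:rate}
Under the hypotheses of Theorem~\ref{th:main}, if $\gamma\ell T\ge2$, then \eqref{eq:ges} also holds with $\eta$ replaced by
$$
\eta'=\frac{4\mu}{e^2\gamma\ell^2T^2}.
$$
\end{prop}

\begin{pf}
Fix a window of length $T$, and let $\mathbf{A}$ be as in \eqref{eq:held}. For $\zeta\in\mathbb{C}$, let $\bm{\Phi}(\zeta)$ be the transition matrix of $\dot{\mathbf{x}}=-\zeta\mathbf{A}\mathbf{x}$ over the window. Its Peano--Baker series shows that it is entire in $\zeta$. Moreover, $\|\bm{\Phi}(\zeta)\|\le1$ for $\operatorname{Re}\zeta>0$, since
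$$
\tfrac{\mathrm{d}}{\mathrm{d}t}\|\mathbf{x}\|^2
=-2(\operatorname{Re}\zeta)\,\mathbf{x}^*\mathbf{A}\mathbf{x}\le0 .
$$
Choose real unit vectors with $\mathbf{u}^\top\bm{\Phi}(\gamma)\mathbf{v}=\|\bm{\Phi}(\gamma)\|$. Then $H(\zeta)=1-\operatorname{Re}\,\mathbf{u}^\top\bm{\Phi}(\zeta)\mathbf{v}$ is harmonic and nonnegative on the right half-plane. Put $g=2/(\ell T)\le\gamma$, and map the half-plane onto the disc by $w=(\zeta-g)/(\zeta+g)$. Harnack's inequality and Lemma~\ref{lem:contraction} with gain $g$ give
$$
1-\|\bm{\Phi}(\gamma)\|=H(\gamma)\ge\frac{g}{\gamma}H(g)
\ge\frac{g}{\gamma}\,g\mu e^{-2}=\eta' .
$$
Iterating over windows as before proves the claim. \qed
\end{pf}

\section{Numerical example}

We evaluate the bounds on the constants reported by \citet{MC2026}, namely $N=3$, $T=5$, $b=6.82$, $m=19$ and $\gamma=0.1$, with a common threshold $\overline{\Delta}$. Here $k_2\approx8.34\times10^4$, so \eqref{eq:original} allows thresholds up to about $1.9\times10^{-4}$. (The values printed in that paper differ from this one but have the same order.) Condition \eqref{eq:design} allows every $\overline{\Delta}<19/15\approx1.27$. The value $\overline{\Delta}=2.8$ used in their simulation is still not covered. By Proposition~\ref{prop:sharp}, no guarantee based on these constants alone can cover it.

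For $\overline{\Delta}=1$, Theorem~\ref{th:main} gives the very small rate $\eta/T\approx1.4\times10^{-12}$, and Proposition~\ref{prop:rate} raises it to $\eta'/T\approx7.1\times10^{-5}$. For comparison, the rate for $\|\tilde{\bm{\theta}}\|$ from the original Lyapunov analysis is at most $m/(4k_2)\approx5.7\times10^{-5}$, its value at $\overline{\Delta}=0$.

\section{Conclusion}

For a bounded, persistently exciting regressor and in the absence of Zeno behavior, exponential stability of the event-triggered gradient estimator follows from a scalar shift and a termwise bound on one series. The argument recovers the theorem of \citet{MC2026} and extends it, at every positive gain, to all thresholds with sum below $m/T$. Convergence can fail above this value, so guarantees for larger thresholds must use further information about the regressors.

\begin{thebibliography}{99}

\bibitem[Anderson(1977)]{Anderson1977}
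Anderson, B.D.O. (1977). Exponential stability of linear equations arising in adaptive identification. \emph{IEEE Transactions on Automatic Control}, 22(1), 83--88.

\bibitem[Anderson et~al.(1986)]{Anderson1986}
Anderson, B.D.O., Bitmead, R., Johnson, C., Kokotovi\'c, P., Kosut, R., Mareels, I., Praly, L., and Riedle, B. (1986). \emph{Stability of Adaptive Systems: Passivity and Averaging Analysis}. MIT Press.

\bibitem[Baake and Schl\"agel(2011)]{BS2011}
Baake, M. and Schl\"agel, U. (2011). The Peano--Baker series. \emph{Proceedings of the Steklov Institute of Mathematics}, 275. arXiv:1011.1775.

\bibitem[Brockett(2000)]{Brockett2000}
Brockett, R.W. (2000). The rate of descent for degenerate gradient flows. In \emph{Proceedings of MTNS 2000}, Perpignan.

\bibitem[Chitour et~al.(2020)]{CMP2020}
Chitour, Y., Mason, P., and Prandi, D. (2020). Worst exponential decay rate for degenerate gradient flows subject to persistent excitation. arXiv:2006.02935.

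\bibitem[Jenkins et~al.(2018)]{Jenkins2018}
Jenkins, B.M., Annaswamy, A.M., Lavretsky, E., and Gibson, T.E. (2018). Convergence properties of adaptive systems and the definition of exponential stability. \emph{SIAM Journal on Control and Optimization}, 56(4), 2463--2484.

\bibitem[Jensen(1953)]{Jensen1953}
Jensen, A. (1953). Markoff chains as an aid in the study of Markoff processes. \emph{Skandinavisk Aktuarietidskrift}, 36, 87--91.

\bibitem[M\'endez-Castillo et~al.(2026)]{MC2026}
M\'endez-Castillo, A., Perez-Salesa, I., Aldana-L\'opez, R., Ram\'irez-Trevi\~no, A., and Aragues, R. (2026). Event-triggered parameter estimator for sensor fusion. 23rd IFAC World Congress. arXiv:2607.09496.

\bibitem[Narendra and Annaswamy(1989)]{NA1989}
Narendra, K.S. and Annaswamy, A.M. (1989). \emph{Stable Adaptive Systems}. Prentice Hall.

\bibitem[Rueda-Escobedo and Moreno(2021)]{RM2021}
Rueda-Escobedo, J.G. and Moreno, J.A. (2021). Strong Lyapunov functions for two classical problems in adaptive control. \emph{Automatica}, 124, 109250.

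\bibitem[Sastry and Bodson(1989)]{SB1989}
Sastry, S. and Bodson, M. (1989). \emph{Adaptive Control: Stability, Convergence, and Robustness}. Prentice Hall.

\bibitem[Sondhi and Mitra(1976)]{SM1976}
Sondhi, M.M. and Mitra, D. (1976). New results on the performance of a well-known class of adaptive filters. \emph{Proceedings of the IEEE}, 64(11), 1583--1597.

\bibitem[Sontag(2026)]{Sontag2026}
Sontag, E.D. (2026). Some intuition for why cooperative systems ``look 1-dimensional'' and 2-cooperative systems ``look 2-dimensional''. arXiv:2607.27176.

\end{thebibliography}

\end{document}
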